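\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,setspace}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\onehalfspacing

\title{\bf What Is the Denominator Worth?\\ Identification and Minimax Estimation of Moments of Ratios from the Ratios Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean of a heavy-tailed ratio $B/A$ can be defined and estimated by trimming on the denominator. This paper determines what is lost when only the ratios are used. Suppose that the law of $B$ given $A=a$ is Lipschitz at $a=0$ and that $A$ has some finite negative moment. Then the law of $B/A$ determines the parameter, even if $B/A$ is not integrable, unless the Mellin transform of $1/A$ has a pole at one. We characterize the exceptional denominators exactly. They include the uniform distribution, for which Winsorized means can converge to the wrong number. We then derive minimax rates. If the joint distribution is smooth and the tail index is $\alpha\in(0,2)$, discarding the denominators multiplies the risk by a factor of order $1/|\alpha-1|$. For $\alpha\neq1$, an extrapolated Winsorized mean is rate optimal and yields Gaussian inference, also when $\alpha<1$. If only the order of the tail is restricted, no function of the ratios converges faster than the untrimmed mean, however smooth the regression of $B$ on $A$ is.
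\begin{description}
\item[Keywords] identification, minimax rate, ratio, trimming, Winsorizing.
\item[JEL Codes] C13, C14
\end{description}
\end{abstract}

\section{Introduction}\label{sec:intro}

Empirical work in economics often averages a ratio $R=B/A$, and a few observations with a small denominator can dominate the average \citep{KT}. There are two common remedies. One downweights an observation when $A$ is small. The other downweights it when $|R|$ is large, as Winsorizing does. \citet{SU} take the first route. Their parameter is
\begin{equation}\label{eq:theta}
\theta_0=\lim_{h\downarrow0}\E\left[\frac BA\cdot\one\{A\ge h\}\right],
\end{equation}
which can be finite when $R$ has no mean, and they remove the trimming bias by expanding $m(a)=\E[B\mid A=a]$ around zero. They attribute two features of their method to trimming on $A$ instead of $R$: it needs no model for the tails, and its rate improves with the smoothness of $m$.

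This leads to a question that does not appear to have been studied: \emph{what do the denominators reveal about $\theta_0$ that the ratios do not?} When $R$ is not integrable, it is not even clear that $\theta_0$ is a feature of the distribution of $R$. If it is not, then no procedure based on the ratios can target it, and the parameter itself can change when $A$ and $B$ are divided by a common deflator. If it is, the question becomes one of convergence rates. We answer both parts.

For identification, we assume that the conditional law of $B$ given $A=a$ is Lipschitz at zero in a transport sense, and that $\E[A^{-\delta}]<\infty$ for some $\delta>0$. Theorem \ref{thm:id} gives a necessary and sufficient condition on the distribution $F$ of $A$ for the law of $R$ to determine $\theta_0$. Identification can fail only if $z\mapsto\E[A^{-z}]$ continues meromorphically past $z=1$ and has a pole there. When $F$ has an expansion in powers of $a$, such a pole is a \emph{linear term} in the expansion. The weight of the tails is therefore not the obstacle. The parameter is identified when $F(a)=\sqrt a$, although $R$ then has tail index $1/2$. When $F(a)=a$, the identified set is the whole real line.

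For estimation, let $A$ have density $a^{\alpha-1}\ell(a)$ with $\alpha\in(0,2)$, let the conditional density of $B$ have $k$ derivatives in $a$, and let $\ell$ have a Taylor expansion of order $r\in[0,k]$ at zero. Thus $k$ measures smoothness in the spirit of \citet{SU}, and $r$ measures the strength of a tail restriction. Write
\begin{equation}\label{eq:rate}
\rho_n(s)=n^{-(\alpha+s-1)/(\alpha+2s)}.
\end{equation}
Theorem \ref{thm:minimax} gives the following minimax rates.
\begin{center}
\begin{tabular}{lcc}
\hline\hline
Data & $\alpha\ne1$ and $\alpha+r>1$ & $\alpha=1$ or $\alpha+r\le1$\\
\hline
Pairs $(A_i,B_i)$ & $\rho_n(k)$ & $\rho_n(k)$\\
Ratios $B_i/A_i$ & $\rho_n(r)$ & not identified\\
\hline\hline
\end{tabular}
\end{center}
When $r=k$, the risk from the ratios is of order $\min\{1,\rho_n(k)/|\alpha-1|\}$, uniformly in $\alpha$. These rates show exactly when trimming on the denominator is an advantage. At $r=0$, no function of the ratios improves on the rate $n^{-(1-1/\alpha)}$ of the untrimmed mean. At $r=k$ and $\alpha\ne1$, the denominators improve only the constant. For $\alpha>1$, the same rates hold in inverse probability weighting.

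The closest work on the ratio side is that of \citet{Peng} and \citet{HC}, who correct a trimmed mean with a fitted Pareto tail of index greater than one. \citet{Brahimi} add a second-order term, and \citet{LC} fit several terms with known exponents. Our estimator belongs to this family. It is a Richardson extrapolation, which is known to return the finite part of a divergent integral \citep{Sidi}. What we add is that this finite part equals $\theta_0$ when $\alpha<1$, and that the resulting rate is optimal at every order. On the denominator side, \citet{MW}, \citet{MSSU} and \citet{Dorn} develop inference after trimming, and \citet{Mou} give local minimax bounds without overlap. All of these use the denominators. The first row of our table is a standard rate of that kind, and serves as the benchmark. Rates that depend on the order of a tail expansion go back to \citet{HW}.

Some ingredients of the identification analysis also have precedents. It is classical that the generalized mean of a non-integrable variable depends on the truncation \citep[see][]{GV}. The quantity $\E[\eps\log|\eps|]$ in Theorem \ref{thm:bias} is familiar from series representations of $1$-stable laws \citep[Section 1.4]{ST}. We use the observation of \citet{Simons} that the mean of an integrable difference depends only on the two marginals. \citet{JMRS} use Mellin transforms to decide when the tail of a product determines the tail of a factor. We know of no earlier version of Theorem \ref{thm:id} or of the second row of the table.

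{\bf Notations:} $\E_n$ is the average over an i.i.d.\ sample of size $n$. We write $x^\pm=\max\{\pm x,0\}$ and $[x]_T=\max\{-T,\min\{x,T\}\}$, and set $0\log0=0$. The letters $c$ and $C$ denote positive constants that may change between lines, and $\asymp$ denotes equality up to such constants.

{\bf Outline of the paper:} Section \ref{sec:overview} gives two examples and the estimator. Section \ref{sec:main} states the results, and Section \ref{sec:discussion} examines their assumptions. Section \ref{sec:ipw} treats inverse probability weighting, and Section \ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Overview of the Problem and the Method}\label{sec:overview}

Throughout, $A$ takes values in $(0,1]$ and has distribution function $F$. Let $\mu(T)=\E[[R]_T]$ be the Winsorized mean and $G(T)=P(|R|>T)$ the tail probability. In the next two examples, $B$ is independent of $A$ and equals $2$ or $-1$ with probabilities $1/3$ and $2/3$. Hence $m\equiv0$, every denominator-trimmed mean is zero, and $\theta_0=0$.

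\begin{example}[A Wrong Limit]\label{ex:one}
Let $F(a)=a$. For every $T\ge2$,
$$
\mu(T)=\tfrac23\left(1+\log\tfrac T2\right)-\tfrac23(1+\log T)=-\tfrac23\log2 .
$$
Both tails of $R$ equal $2/(3T)$, so discarding the large ratios gives the same number. The result does not vary with the threshold, and it differs from $\theta_0$. $\triangle$
\end{example}

\begin{example}[A Correct Finite Part]\label{ex:half}
Let $F(a)=\sqrt a$. For $T\ge2$ we have $\mu(T)=\frac23(\sqrt2-2)\sqrt T$, which diverges. However, the constant term of this expression is zero, which is $\theta_0$. $\triangle$
\end{example}

Example \ref{ex:half} suggests estimating the constant term of $\mu(T)$. Choose a threshold $T$ and a number $J$ of terms to be removed. Put $T_i=2^iT$, $\widehat\mu_i=\E_n[[R]_{T_i}]$ and $\widehat G_i=\E_n[\one\{|R|>T_i\}]$. Define weights by the polynomial identities
\begin{equation}\label{eq:weights}
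\sum_{i=0}^Jw_i(\alpha)x^i=\prod_{j=0}^{J-1}\frac{x-2^{1-\alpha-j}}{1-2^{1-\alpha-j}},
\qquad
\sum_{i=0}^Jv_ix^i=\frac{1-x}{\log2}\prod_{j=1}^{J-1}\frac{x-2^{-j}}{1-2^{-j}},
\end{equation}
where the second is used only for $J\ge1$. We estimate the tail index and the parameter by
$$
\widehat\alpha=\sum_{i=0}^Jv_i\log\widehat G_i,
\qquad
\widehat\theta=\sum_{i=0}^Jw_i(\widehat\alpha)\,\widehat\mu_i .
$$
The standard error is $\widehat\sigma/\sqrt n$, where $\widehat\sigma^2$ is the sample variance of
\begin{equation}\label{eq:Zhat}
\widehat Z=\sum_{i=0}^Jw_i(\widehat\alpha)[R]_{T_i}
+\left(\sum_{i=0}^Jw_i'(\widehat\alpha)\widehat\mu_i\right)\sum_{i=0}^Jv_i\frac{\one\{|R|>T_i\}}{\widehat G_i}.
\end{equation}
These statistics may be set arbitrarily when they are undefined. For $J=1$,
$$
\widehat\theta=\widehat\mu_0+\frac{\widehat\mu_1-\widehat\mu_0}{1-2^{1-\widehat\alpha}}.
$$
If $\widehat\alpha>1$, the last term sums a geometric series of omitted tail contributions. If $\widehat\alpha<1$, that series diverges, and we keep the formula all the same.

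\section{Main Results}\label{sec:main}

\subsection{Identification}

Conditions on $m$ alone do not tie $\theta_0$ to the law of $R$ (see Section \ref{sec:on1}). We therefore ask the conditional law of $B$, and not only its mean, to be regular at $A=0$.

\begin{assumption}\label{a:structure}
On a possibly enlarged probability space, $B=\eps+\beta A$, where
(i) $\eps$ is independent of $A$;
(ii) $\E[\eps]=0$; and
(iii) $\E[|\eps|^p+|\beta|^p]<\infty$ for some $p>1$.
\end{assumption}

The random coefficient $\beta$ may depend on $(A,\eps)$ in any way. Under this assumption, $\theta_0=\E[\beta]$. We call a pair $(A,B)$ that satisfies it a \emph{structure}. The \emph{identified set} $\Theta$ of a structure collects the values of \eqref{eq:theta} over all structures that generate the same law of $R$. These rivals may have any distribution of the denominator.

We first consider denominators such that, as $a\downarrow0$,
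\begin{equation}\label{eq:F}
F(a)=\sum_{j=1}^Nc_ja^{\alpha_j}+\lambda a+O(a^{1+\eta}),
\end{equation}
where $N\ge0$, $0<\alpha_1<\dots<\alpha_N<1$, $c_j\ne0$ and $\eta>0$.

\begin{theorem}[Bias Characterization]\label{thm:bias}
If Assumption \ref{a:structure} and \eqref{eq:F} hold, then, as $T\to\infty$,
$$
\mu(T)=\theta_0-\lambda\,\E[\eps\log|\eps|]
+\sum_{j=1}^N\frac{c_j\,\E[\sgn(\eps)|\eps|^{\alpha_j}]}{1-\alpha_j}\,T^{1-\alpha_j}+o(1).
$$
\end{theorem}

The proof is in Appendix \ref{app:bias}. Each power $a^{\alpha_j}$ in $F$ produces a bias that changes with $T$, and which can therefore be detected and removed. The linear term produces a bias that does not change with $T$.

The next theorem shows that this is the only obstruction, without assuming any expansion. Let $\M(z)=\E[A^{-z}]$. A meromorphic function is \emph{of bounded type} on a domain if it is a quotient of two bounded holomorphic functions there.

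\begin{theorem}[Identification]\label{thm:id}
Let $F$ be a distribution on $(0,1]$ with $\E[A^{-\delta}]<\infty$ for some $\delta>0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some structure with $A\sim F$ has $\Theta\ne\{\theta_0\}$.
\item[(ii)] Two structures, both with $A\sim F$, have the same law of $R$ and different values of $\theta_0$.
\item[(iii)] For some $\eta>0$, $\M$ continues to a meromorphic function of bounded type on the strip $0<\re z<1+\eta$, and this continuation has a pole at $z=1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:id}. Non-identification thus forces a rigid form on $F$. If $\M$ cannot be continued, $\theta_0$ is identified. If $F(a)=a\log^\kappa(1/a)$ near zero, then $\M(z)/z$ differs from $\int_{t_0}^\infty e^{-(1-z)t}t^\kappa dt$ by a function that is regular at one, so identification can fail exactly when $\kappa$ is a non-negative integer. Under \eqref{eq:F}, we can find the identified set of every structure.

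\begin{corollary}[Identified Set]\label{cor:set}
Suppose that Assumption \ref{a:structure} and \eqref{eq:F} hold and that $P(\eps\ne0)>0$. Then $\Theta=\{\theta_0\}$ if $\lambda=0$, and $\Theta=\mathbb R$ if $\lambda\ne0$.
\end{corollary}

See Appendix \ref{app:set} for the proof. The rivals constructed there have the same ratio almost surely, so they have the form $(A/S,B/S)$ for a random deflator $S$. The corollary therefore matters also to a researcher who observes $A$. If $\lambda=0$, then $\theta_0$ is invariant to every deflator that preserves Assumption \ref{a:structure}. If $\lambda\ne0$, a deflator can move it anywhere.

\subsection{Minimax Rates}

Fix $\alpha\in(0,2)$, an integer $k\ge1$, a real number $r\in[0,k]$ and a constant $L$. Sums over $j<r$ run over non-negative integers.

\begin{assumption}\label{a:smooth}
(i) $A$ has density $a^{\alpha-1}\ell(a)$ on $(0,1]$, with $L^{-1}\le\ell\le L$.
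(ii) $|\ell(a)-\sum_{j<r}\ell_ja^j|\le La^r$ for some $\ell_j\in[-L,L]$.
(iii) The conditional density $q(b\mid a)$ of $B$ is $k$ times continuously differentiable in $a\in[0,1]$, with $|\partial_a^jq(b\mid a)|\le L(1+|b|)^{-k-5}$ for $0\le j\le k$.
(iv) $\int b\,q(b\mid0)\,db=0$.
\end{assumption}

Let $\risk_n^{AB}=\inf_{\breve\theta}\sup_P\E_P[(\breve\theta-\theta_0(P))^2]^{1/2}$, where $P$ ranges over the laws satisfying Assumption \ref{a:smooth} and $\breve\theta$ over all functions of $(A_i,B_i)_{i\le n}$. Define $\risk_n^R$ in the same way, with $\breve\theta$ a function of $(R_i)_{i\le n}$ only. Recall $\rho_n$ from \eqref{eq:rate}.

\begin{theorem}[Minimax Rates]\label{thm:minimax}
For every sufficiently large $L$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] $\risk_n^{AB}\asymp\rho_n(k)$.
\item[(ii)] If $\alpha\ne1$ and $\alpha+r>1$, then $\risk_n^R\asymp\rho_n(r)$. Otherwise, two laws satisfying Assumption \ref{a:smooth} have the same distribution of $R$ and different values of $\theta_0$.
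\item[(iii)] If $r=k$, then
$$
\risk_n^R\asymp\min\left\{1,\frac{\rho_n(k)}{|\alpha-1|}\right\}.
$$
\end{enumerate}
Parts (i) and (iii) hold uniformly over $\alpha$ in any compact subset of $(0,2)$.
\end{theorem}

The proof is in Appendix \ref{app:minimax}. Both kinds of loss come from the linear term. In part (iii), the leading power $a^\alpha$ is itself nearly linear. In part (ii), a weak tail restriction leaves room for a linear term of size $\rho_n(r)$ on all the scales that the sample can resolve. Under the two hypotheses used for that lower bound, $A$ has the same law, and $B$ is independent of $A$ given $A\le1/2$. No amount of smoothness can therefore remove the loss.

\subsection{Inference}

The upper bounds in Theorem \ref{thm:minimax} use the true $\alpha$ in the weights \eqref{eq:weights}. We now estimate it.

\begin{assumption}\label{a:T}
The threshold $T=T_n$ satisfies (i) $nT^{-\alpha}\to\infty$; and (ii) $nT^{-\alpha-2r}\to0$.
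\end{assumption}

\begin{theorem}[Asymptotic Distribution]\label{thm:clt}
Suppose that Assumption \ref{a:smooth} holds with $r>0$, $\alpha\ne1$ and $\alpha+r>1$, and let $J=\lceil r\rceil$. Under Assumption \ref{a:T},
$$
\frac{\widehat\theta-\theta_0}{\widehat\sigma/\sqrt n}\stackrel d\to\mathcal N(0,1),
$$
and $\widehat\sigma^2\asymp T^{2-\alpha}$ with probability approaching one. If instead $T\asymp n^{1/(\alpha+2r)}$, then $\widehat\theta-\theta_0=O_p(\rho_n(r))$.
\end{theorem}

The proof is in Appendix \ref{app:clt}. The exponent in $\rho_n(r)$ tends to $1/2$ as $r$ grows. With enough smoothness, the ratios alone thus give confidence intervals of nearly parametric length, including cases in which their sample mean diverges.

\section{Discussions of the Assumptions}\label{sec:discussion}

\subsection{On Assumption \ref{a:structure}}\label{sec:on1}

Let $Q_a$ be the law of $B$ given $A=a$. The assumption holds if $Q_0$ has mean zero and a finite $p$-th moment, and the $p$-Wasserstein distance from $Q_a$ to $Q_0$ is at most $Ca$. To see this, couple $B$ with $\eps\sim Q_0$ conditionally on $A$. The representation is a scalar correlated random coefficient model of the kind studied by \citet{GP}, with an independent error. The next result, proved in Appendix \ref{app:any}, shows that some condition beyond the smoothness of $m$ is needed. It is a version of Riemann's rearrangement theorem.

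\begin{proposition}[Smoothness of the Mean Does Not Suffice]\label{prop:any}
Take any law of $R$ with $\E[R^+]=\E[R^-]=\infty$ and any $\theta\in\mathbb R$. Then $B/A$ has this law for some pair with $A\in(0,1]$, $|B|\le1$ and $\E[B\mid A]=\theta A$.
\end{proposition}

In the other direction, knowledge of the shape of $\eps$ restores identification for every $F$. Suppose that two structures have the same law of $R$, and that their errors are both symmetric or have the same law up to a positive scale factor. Then $U_1$ and $U_2$ in Lemma \ref{lem:mirror} have the same distribution, so the two parameters agree.

\subsection{On Assumption \ref{a:smooth}}

This assumption implies Assumption 1 of \citet{SU} with the same $k$. In particular $|m(a)|\le Ca$, so $\theta_0$ is bounded over the class. It also implies our Assumption \ref{a:structure}. Indeed, a maximal coupling of $Q_A$ and $Q_0$ gives $\E[|B-\eps|^p\mid A]\le CA$, and hence $\E[|\beta|^p]<\infty$, for $1<p<1+\alpha$. The ratio has tail index $\alpha$, and thus infinite variance. Part (ii) is the tail restriction, and it is vacuous when $r=0$. Taking $r>k$ would not improve the rates, because $\ell$ is constant in the lower bound for Theorem \ref{thm:minimax} (iii).

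\subsection{On Assumption \ref{a:T}}

Part (i) requires the number of Winsorized observations to diverge, and part (ii) makes the remaining bias negligible. The admissible range is $n^{1/(\alpha+2r)}\ll T\ll n^{1/\alpha}$, and the shortest intervals are obtained at its lower end. When $\alpha<1$, the intervals shrink only if also $T\ll n^{1/(2-\alpha)}$. This is compatible with the range because $\alpha+r>1$.

\section{Extension to Inverse Probability Weighting}\label{sec:ipw}

Now let $A$ be a propensity score, let $D$ be Bernoulli with mean $A$ given $A$, and let $B=DY$. In the model below $R$ is integrable and $\theta_0=\E[R]$, so only the rates are in question. We continue to write $\alpha$ for the tail index of $R$.

\begin{assumption}\label{a:ipw}
For some $\alpha\in(1,2)$, $A$ has density $a^{\alpha-2}\ell(a)$ with $L^{-1}\le\ell\le L$. The function $\ell$ and the density $q(\cdot\mid a)$ of $Y$ given $(A,D)=(a,1)$ satisfy Assumption \ref{a:smooth} (ii)--(iii).
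\end{assumption}

\begin{theorem}[Inverse Probability Weighting]\label{thm:ipw}
Replace Assumption \ref{a:smooth} by Assumption \ref{a:ipw}. Then $\risk_n^{AB}\asymp\rho_n(k)$ and $\risk_n^R\asymp\rho_n(r)$ for every sufficiently large $L$, and Theorem \ref{thm:clt} continues to hold.
\end{theorem}

The proof is in Appendix \ref{app:ipw}. With a known score, the lower bound on $\risk_n^R$ covers every method that trims on $B/A$ and corrects the bias using the distribution of $B/A$. Any gain of such a method over the rate $n^{-(1-1/\alpha)}$ must come from a tail restriction.

\section{Conclusion}\label{sec:conclusion}

We have compared the information in the pairs $(A,B)$ with that in the ratios $B/A$. The denominator-trimmed mean is a functional of the law of the ratio unless the distribution of the denominator contains a linear term, in the sense of Theorem \ref{thm:id}. The rate attainable from the pairs depends on the smoothness of the conditional law, whereas the rate attainable from the ratios is limited by the order of the tail restriction. When the two orders agree, the denominators are worth a factor of order $1/|\alpha-1|$ in risk. Our analysis takes $A$ and $B$ as given and the threshold as deterministic. Estimated denominators and finite-sample performance remain to be studied.

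\appendix
\section*{Appendix}
\section{Proofs of the Main Results}

Throughout, $V=\eps/A$, so that $R=V+\beta$. Objects of a rival structure carry a tilde. If $U\ge0$ is independent of $A$, then $P(U/A\ge x)=\E[F(U/x)]$ for $x>0$.

\subsection{Proof of Theorem \ref{thm:bias}: Bias Characterization}\label{app:bias}
\begin{proof}
We have $|[R]_T-[V]_T|\le|\beta|$, so $\mu(T)-\E[[V]_T]\to\theta_0$ by dominated convergence. Let $K(t)=\E[\min\{1/A,t\}]=\int_0^tF(1/x)\,dx$. By independence, $\E[[V]_T]=\E[\eps K(T/|\eps|)]$, where the integrand is zero if $\eps=0$. Integrating \eqref{eq:F} gives
$$
K(t)=\sum_{j=1}^N\frac{c_jt^{1-\alpha_j}}{1-\alpha_j}+\lambda\log t+C_0+e(t),
$$
where $C_0$ is a constant, $e(t)\to0$ as $t\to\infty$, and $|e(t)|\le C(1+(\log t)^-)$. Substitute $t=T/|\eps|$. The terms $\lambda\log T$ and $C_0$ drop out because $\E[\eps]=0$, and $\E[\eps\,e(T/|\eps|)]\to0$ by dominated convergence. The remaining terms are those in the statement.
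\end{proof}

\subsection{Proof of Theorem \ref{thm:id}: Identification}\label{app:id}
\begin{proof}
We may take $\delta<1$. For integrable $U_1,U_2\ge0$, define
\begin{equation}\label{eq:Psi}
\Psi(x)=\E[F(U_1/x)]-\E[F(U_2/x)].
\end{equation}
By Fubini's theorem,
\begin{equation}\label{eq:mellin}
z\int_0^\infty x^{z-1}\Psi(x)\,dx=\left(\E[U_1^z]-\E[U_2^z]\right)\M(z)\qquad\text{for }0<\re z<\delta .
\end{equation}
It is clear that (ii) implies (i).

\medskip\noindent{\bf (i) implies (iii).}
Take a rival with $\tilde\theta_0\ne\theta_0$, and take $U_1,U_2$ and $\eta$ from Lemma \ref{lem:mirror}. Let $S=\{0<\re z<1+\eta\}$. The function $\Delta(z)=\E[U_1^z]-\E[U_2^z]$ is bounded and holomorphic on $S$, and $\Delta(1)=0$. Let $H(z)$ be the left side of \eqref{eq:mellin}. Since $|\Psi|\le1$ and $\int x^\eta|\Psi|\,dx<\infty$, $H$ is holomorphic on $S$ and is $O(|z|)$ for $\re z\ge\delta/2$. It is bounded for $\re z\le\delta/2$ by \eqref{eq:mellin}. Lemma \ref{lem:mirror} gives $H(1)\ne0$, so \eqref{eq:mellin} shows that $\Delta$ is not identically zero. Hence $H/\Delta$ continues $\M$ to $S$ and has a pole at one. It is the quotient of the bounded functions $H(z)/(1+z)$ and $\Delta(z)/(1+z)$.

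\medskip\noindent{\bf (iii) implies (ii).}
We construct $U_1$ and $U_2$ such that $\E[U_1^z]-\E[U_2^z]$ cancels the poles of $\M$ in the strip $S$ of statement (iii).

\emph{Step 1: a multiplier that is regular on the imaginary axis.}
Since $\M$ is of bounded type, its poles are among the zeros of a non-zero bounded holomorphic function. Let $\mathcal B$ be the Blaschke product on $S$ whose zeros are these poles, with their multiplicities. Then $g=\mathcal B\M/\M(\delta)$ is holomorphic and of bounded type, and $g(1)\ne0$. Moreover $|g|\le1$ for $\re z<\delta$. The subharmonic function $(\log|g|)^+$ has a harmonic majorant, because $g$ is of bounded type. Let $u$ be its least harmonic majorant. By the Riesz decomposition \citep[Section 4.5]{Ransford}, $u-(\log|g|)^+$ is the Green potential of the Riesz measure of $(\log|g|)^+$. This measure is carried by $\{\re z\ge\delta\}$.

Let $u^*$ be a harmonic conjugate of $u$, and put $\Lambda=\mathcal Be^{-u-iu^*}$. Then $|\Lambda|\le1$, $\Lambda(1)=0$, and $\Lambda\M$ is bounded, holomorphic and non-zero at one. Since $|\Lambda(\bar z)|=|\Lambda(z)|$, we can choose the constant in $u^*$ so that $\Lambda(\bar z)=\overline{\Lambda(z)}$.

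On $0<\re z<\delta$, the function $-\log|\Lambda|$ is the Green potential of a measure carried by $\{\re z\ge\delta\}$. For $\re\zeta\ge\delta$, the Green function $\mathcal G(\cdot,\zeta)$ of $S$ is positive and harmonic on $0<\re z<\delta$ and vanishes on the imaginary axis. The Poisson formula for a half-disc and Harnack's inequality therefore give, for $0<x\le\delta/2$,
$$
\mathcal G(x+iy,\zeta)\le Cx\,\mathcal G(\delta/2+iy,\zeta)\le Cxe^{C|y|}\,\mathcal G(\delta/2,\zeta).
$$
Integrating over $\zeta$ yields $0\le-\log|\Lambda(x+iy)|\le Cxe^{C|y|}$. By reflection, $\Lambda$ extends holomorphically across the imaginary axis, with $|\Lambda(iy)|=1$ and $|\Lambda'(iy)|\le Ce^{C|y|}$.

\emph{Step 2: the variables $U_1$ and $U_2$.}
Let $\Phi(z)=e^{z^2}\Lambda(z)$ and $\omega(v)=(2\pi)^{-1}\int\Phi(iy)v^{-iy}dy$ for $v>0$. The function $\omega$ is real. It is integrable with respect to $dv/v$, because $y\mapsto\Phi(iy)$ and its derivative are square integrable. Shifting the contour gives $\omega(v)=O(v^{-s})$ for every $s\in(0,1+\eta)$, and $\int_0^\infty v^{z-1}\omega(v)\,dv=\Phi(z)$ on $S$. For a small $t>0$, let $U_1$ and $U_2$ have densities $t\omega^+(v)/v$ and $t\omega^-(v)/v$ on $(0,\infty)$, with the remaining mass at zero. They have moments of all orders below $1+\eta$. Their means are equal because $\Phi(1)=0$.

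By \eqref{eq:mellin}, the Mellin transform of $\Psi$ is $t\Phi(z)\M(z)/z$. This function is holomorphic on $S$ and has Gaussian decay along vertical lines. Mellin inversion and a contour shift show that $|\Psi(x)|\le C_sx^{-s}$ almost everywhere for each $s\in(0,1+\eta)$. Hence the formula for the transform holds on all of $S$, and $\int_0^\infty\Psi\,dx=t(\Phi\M)(1)\ne0$.

\emph{Step 3: the two structures.}
Let $\eps$ equal $U_1$ or $-U_2$, and let $\tilde\eps$ equal $U_2$ or $-U_2$, in each case according to an independent fair coin. Let $A$ and $\tilde A$ have law $F$, and let $B=\eps$, so that $\theta_0=0$. The difference $P(V\ge x)-P(\tilde V\ge x)$ equals $\Psi(x)/2$ for $x>0$ and zero for $x<0$. Lemma \ref{lem:coupling} gives a rival with the same ratio and $\tilde\theta_0=\frac12\int_0^\infty\Psi\,dx\ne0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:set}: Identified Set}\label{app:set}
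\begin{proof}
We have $\M(z)=1+z\int_0^1a^{-z-1}F(a)\,da$. If $\lambda=0$, this continues to $\re z<1+\eta$ with poles only at $\alpha_1,\dots,\alpha_N$. Theorem \ref{thm:id} then gives $\Theta=\{\theta_0\}$.

Now let $\lambda\ne0$. Put $\alpha_{N+1}=1$ and $c_{N+1}=\lambda$, and decrease $\eta$ so that $1+\eta\le p$. We claim that for every $\tau\in\mathbb R$ there are bounded variables $U_1,U_2\ge1$ with
$$
\E[U_1^{\alpha_j}]=\E[U_2^{\alpha_j}]=:u_j\quad(j\le N+1),
\qquad
\E[U_1\log U_1]-\E[U_2\log U_2]=\tau u_{N+1}.
$$
The functions $1,v^{\alpha_1},\dots,v^{\alpha_{N+1}},v\log v$ are linearly independent on $[1,2]$. So some continuous function $e$ is orthogonal to all of them except the last. The densities $1+te$ and $1$ on $[1,2]$ then give every $\tau$ near zero. Taking products of $d$ independent copies preserves the equality of the moments and multiplies $\tau$ by $d$. This proves the claim.

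Take $U_1,U_2$ independent of $\eps$, and put $\tilde\eps=\eps^+U_1-\eps^-U_2$, which has mean zero. Let $\tilde F$ be a distribution function equal to $\sum_{j\le N+1}(c_j/u_j)a^{\alpha_j}$ near zero. One exists because $c_1>0$. The remainder in \eqref{eq:F} is at most $Ca^{1+\eta}$ for all $a>0$, and the same holds for $\tilde F$. Hence both $P(\pm V\ge x)$ and $P(\pm\tilde V\ge x)$ equal
$$
\sum_{j\le N+1}c_j\E[(\eps^\pm)^{\alpha_j}]x^{-\alpha_j}+O(x^{-1-\eta}).
$$
Lemma \ref{lem:coupling} gives a rival with the same ratio. Apply Theorem \ref{thm:bias} to both structures and equate the constant terms:
$$
\tilde\theta_0-\theta_0=\frac\lambda{u_{N+1}}\E[\tilde\eps\log|\tilde\eps|]-\lambda\E[\eps\log|\eps|]=\lambda\,\E[\eps^+]\,\tau .
$$
Since $\tau$ is arbitrary, $\Theta=\mathbb R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}: Minimax Rates}\label{app:minimax}
\begin{proof}
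{\bf Upper bounds from the ratios.}
Let $\alpha\ne1$ and $\alpha+r>1$. Use $\sum_iw_i(\alpha)\widehat\mu_i$ with $J=\lceil r\rceil$. By \eqref{eq:weights}, the weights sum to one, satisfy $\sum_iw_i(\alpha)T_i^{1-\alpha-j}=0$ for $j<r$, and obey $\sum_i|w_i(\alpha)|\le C/|\alpha-1|$. Lemma \ref{lem:expansion} controls the bias and gives $\E[[R]_T^2]=\int_0^T2xG(x)\,dx\le CT^{2-\alpha}$. The root mean squared error is therefore at most
$$
\frac C{|\alpha-1|}\left(T^{1-\alpha-r}+\sqrt{T^{2-\alpha}/n}\right).
$$
At $T=n^{1/(\alpha+2r)}$, both terms in parentheses equal $\rho_n(r)$. In addition, the estimator $0$ has bounded risk for every $\alpha$. This proves the upper bounds in (ii) and (iii).

\medskip\noindent{\bf Upper bound from the pairs.}
Let $h=n^{-1/(\alpha+2k)}$ and $g(a)=m(a)/a$. The function $g$ is bounded and lies within $Ca^{k-1}$ of a polynomial of degree at most $k-2$, which is zero if $k=1$. Also $Var(R\mid A)\le CA^{-2}$. Consider the blocks $[2jh,(2j+1)h]$ for $1\le j\le k-1$. Outside an event of probability $O(e^{-cnh^\alpha})$, each block contains at least $cnh^\alpha$ of the $A_i$, and $(0,h)$ contains at most $Cnh^\alpha$ of them.

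The sample average of a polynomial over a block is its value at some point of the block, and the blocks are $h$ apart. By Lagrange interpolation, a polynomial of degree at most $k-2$ is thus bounded on $[0,h]$ by $C$ times its largest absolute block average. Consequently, a unique such polynomial $\widehat g$ has the same block averages as $R$. Given the $A_i$, the root mean square of $\sup_{(0,h]}|\widehat g-g|$ is at most $C\{h^{k-1}+(nh^{\alpha+2})^{-1/2}\}=2Ch^{k-1}$. The error of the estimator $\E_n[R\one\{A\ge h\}+\widehat g(A)\one\{A<h\}]$ is
$$
(\E_n-\E)[g(A)]+\E_n[(R-g(A))\one\{A\ge h\}]+\E_n[(\widehat g-g)(A)\one\{A<h\}].
$$
The three terms have root mean squares of order at most $n^{-1/2}$, $(h^{\alpha-2}/n)^{1/2}$ and $h^{\alpha+k-1}$. Each is $O(\rho_n(k))$. On the exceptional event we report zero, which adds an exponentially small amount to the risk.

\medskip\noindent{\bf Perturbations that leave the law of the ratio unchanged.}
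Let $q_0$ be the standard normal density. Let $\chi$ be smooth and non-increasing, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$, and put $\zeta=-\chi'$. Write $\D=b\,\frac d{db}$. For $\gamma>0$ and a smooth odd function $\psi$ supported in $[-1,1]$, define
$$
N_\gamma[\psi](a,b)=a^{\gamma-1}\left\{\chi(a)(\D+\gamma+1)\psi(b)+a\chi'(a)\psi(b)\right\}.
$$
Then $aN_\gamma[\psi](a,ax)=\partial_a\{a^{\gamma+1}\chi(a)\psi(ax)\}$. So $N_\gamma[\psi]$ is invisible in the sense of Lemma \ref{lem:twopoint}. Integration by parts gives $\int b(\D+\gamma+1)\psi\,db=(\gamma-1)\int b\psi\,db$, and therefore
\begin{equation}\label{eq:effect}
\int\frac baN_\gamma[\psi](a,b)\,db=\frac d{da}\left\{a^{\gamma-1}\chi(a)\right\}\int b\psi(b)\,db .
\end{equation}
Fix a smooth odd $\phi$ supported in $[-1,1]$ with $\int b\phi\,db=1$. All perturbations below are odd in $b$, so they preserve the law of $A$. The perturbed densities are non-negative when the constant $c$ is small. Each baseline density $\pi_0$ has $\theta_0=0$.

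\medskip\noindent{\bf Lower bound in (i).}
Let $h=n^{-1/(\alpha+2k)}$, $\pi_0=\alpha a^{\alpha-1}q_0(b)$ and $\pi_1=\pi_0+ch^ka^{\alpha-1}\zeta(a/h)\phi(b)$. Both satisfy Assumption \ref{a:smooth}. We have $\theta_0(\pi_1)\asymp h^{\alpha+k-1}=\rho_n(k)$ and $\iint(\pi_1-\pi_0)^2/\pi_0\le Ch^{\alpha+2k}=C/n$. Apply Lemma \ref{lem:twopoint}.

\medskip\noindent{\bf Lower bound in (iii).}
Keep $h$ and $\pi_0$. Let $t=c\min\{1,h^k/|\alpha-1|\}$ and
$$
\pi_1=\pi_0+tN_\alpha[\phi]+e,\qquad e=-t(\alpha-1)a^{\alpha-1}\chi(a/h)\phi(b).
$$
The contributions of the two perturbations to the conditional mean cancel for $a\le h/2$, so Assumption \ref{a:smooth} (iv) holds. The first $k$ derivatives in $a$ of the conditional density are $O(t+t|\alpha-1|h^{-k})=O(1)$, so the other parts hold as well. Moreover, $\iint e^2/\pi_0\le Ct^2(\alpha-1)^2h^\alpha\le C/n$. By \eqref{eq:effect} and integration by parts,
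\begin{align*}
\theta_0(\pi_1)&=t\int_0^1\left[\frac d{da}\{a^{\alpha-1}\chi(a)\}-(\alpha-1)a^{\alpha-2}\chi(a/h)\right]da\\
&=-th^{\alpha-1}\int_{1/2}^1v^{\alpha-1}\zeta(v)\,dv .
\end{align*}
If $|\alpha-1|\ge h^k$, this has magnitude of order $\rho_n(k)/|\alpha-1|$. Otherwise $h^{\alpha-1}\asymp1$, and the magnitude is of order one. Lemma \ref{lem:twopoint} proves (iii). At $\alpha=1$ we have $e=0$, so the two laws of $R$ coincide. This proves the non-identification claim in (ii) for $\alpha=1$ and every $r$.

\medskip\noindent{\bf Lower bound in (ii).}
Let $\alpha\ne1$ and $\alpha+r>1$. Put $h=n^{-1/(\alpha+2r)}$ and $\lambda=h^{\alpha+r-1}=\rho_n(r)$, and take $n$ so large that $h\le1/4$. Let $A$ have density
$$
f(a)=\kappa\left\{a^{\alpha-1}+\lambda(1-\chi(a/h))\right\},
$$
where $\kappa\asymp1$ is a normalizing constant. Assumption \ref{a:smooth} (i)--(ii) hold because $\lambda a^{1-\alpha}\le Ca^r$ for $a\ge h/2$. Define
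$$
\phi_1=(\D+2)\phi,\qquad\phi_2=(\D+\alpha+1)\phi,\qquad\psi=(\D+\alpha+1)\phi_1=(\D+2)\phi_2 .
$$
Then $\int b\phi_1\,db=\int b\psi\,db=0$ and $\int b\phi_2\,db=\alpha-1$. Let $\pi_0=f(a)q_0(b)$ and
$$
\pi_1=\pi_0+c\kappa\left\{N_\alpha[\phi_1]+\lambda N_1[\phi_2]\right\}+e,\qquad e=-c\kappa\lambda\chi(a/h)\psi(b).
$$
For $a\le1/2$ we have $\pi_1=f(a)\{q_0(b)+c\psi(b)\}$. The conditional density there has mean zero and does not depend on $a$. For $a\ge1/4$ it is smooth in $a$, with bounds that do not depend on $n$. Hence $\pi_1$ satisfies Assumption \ref{a:smooth}. By \eqref{eq:effect}, $\theta_0(\pi_1)=-c\kappa(\alpha-1)\lambda$. Finally,
$$
\iint\frac{e^2}{\pi_0}\le C\lambda^2\int_0^ha^{1-\alpha}da\le Ch^{\alpha+2r}=\frac Cn .
$$
Lemma \ref{lem:twopoint} gives $\risk_n^R\ge c\rho_n(r)$.

It remains to treat $\alpha<1$ with $\alpha+r\le1$. Use the same construction with $\lambda=1$ and with $\chi(a/h)$ replaced by zero. Assumption \ref{a:smooth} (ii) holds because $a^{1-\alpha}\le a^r$. Now $e=0$, so the laws of $R$ coincide while the parameters differ.
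\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}: Asymptotic Distribution}\label{app:clt}
\begin{proof}
Write $\mu_i=\mu(T_i)$, $G_i=G(T_i)$ and $s_n=(nT^{-\alpha})^{-1/2}$. For either choice of threshold, $T\to\infty$, $s_n\to0$ and $T^{-r}=O(s_n)$. By Lemma \ref{lem:expansion}, there are constants $b_j$ such that
$$
\log G(x)=-\alpha\log x+\sum_{j<r}b_jx^{-j}+O(x^{-r}).
$$
By \eqref{eq:weights}, $\sum_iv_iT_i^{-j}=0$ for $j<r$ and $\sum_iv_i\log T_i=-1$. Chebyshev's inequality gives $\widehat G_i/G_i-1=O_p(s_n)$ and $\widehat\mu_i-\mu_i=O_p(T^{1-\alpha}s_n)$. Hence
$$
\widehat\alpha-\alpha=\sum_iv_i(\widehat G_i/G_i-1)+O_p(s_n^2+T^{-r}).
$$
The functions $w_i$ are smooth near $\alpha$ and sum to one. Lemma \ref{lem:expansion} gives $\mu_i-\theta_0=O(T^{1-\alpha})$ and $\sum_iw_i(\alpha)\mu_i-\theta_0=O(T^{1-\alpha-r})$. In particular, $\Gamma=\sum_iw_i'(\alpha)\mu_i$ is $O(T^{1-\alpha})$. Expanding $\widehat\theta-\theta_0=\sum_iw_i(\widehat\alpha)(\widehat\mu_i-\theta_0)$ around $\alpha$, we obtain
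\begin{equation}\label{eq:linear}
\widehat\theta-\theta_0=(\E_n-\E)[Z]+O_p\left(T^{1-\alpha}(s_n^2+T^{-r})\right),
\end{equation}
where $Z=\sum_iw_i(\alpha)[R]_{T_i}+\Gamma\sum_iv_i\one\{|R|>T_i\}/G_i$.

We have $Z=R$ on $\{|R|\le T\}$, $|Z|\le CT$ everywhere, and $\E[Z]\to\theta_0$. Therefore
$$
\tfrac14T^2\{G(T/2)-G(T)\}\le\E[Z^2]\le C\E[[R]_T^2],
$$
and $\sigma^2=Var(Z)\asymp T^{2-\alpha}$. Equivalently, $\sigma/\sqrt n\asymp T^{1-\alpha}s_n$. With \eqref{eq:linear}, this proves the claim for $T\asymp n^{1/(\alpha+2r)}$.

Under Assumption \ref{a:T}, $T^{-r}=o(s_n)$, so the remainder in \eqref{eq:linear} is $o_p(\sigma/\sqrt n)$. Lindeberg's condition holds because $T/(\sigma\sqrt n)\asymp s_n\to0$. The sample variance of $Z$ is $\sigma^2(1+o_p(1))$, since $Var(\E_n[Z^2])\le CT^2\sigma^2/n=o(\sigma^4)$. Finally, $\widehat Z-Z$ vanishes on $\{|R|\le T\}$ and is uniformly $o_p(T)$ elsewhere. Thus $\E_n[(\widehat Z-Z)^2]=o_p(T^{2-\alpha})$, and $\widehat\sigma/\sigma\to1$ in probability. Slutsky's theorem completes the proof.
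\end{proof}

\subsection{Proof of Proposition \ref{prop:any}: Smoothness of the Mean Does Not Suffice}\label{app:any}
\begin{proof}
Write $R=Q(U)$, where $Q$ is the quantile function and $U$ is uniform. The function $v\mapsto\int_{1/2}^v(Q-\theta)$ is convex and tends to $+\infty$ at both ends of $(0,1)$. Its sublevel sets $I_j$ at the levels $j=1,2,\dots$ are compact intervals that increase to $(0,1)$, and $\int_{I_j}(Q-\theta)=0$. Let $I_0$ be empty. On $\{U\in I_j\setminus I_{j-1}\}$, set $A=1/(j+\sup_{I_j}|Q|)$ and $B=AR$. Then $|B|\le1$ and $\E[B\mid A]=\theta A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ipw}: Inverse Probability Weighting}\label{app:ipw}
\begin{proof}
On $\{D=1\}$, the pair $(A,B)$ has density $\pi(a,b)=a^{\alpha-1}\ell(a)q(b\mid a)$. On $\{D=0\}$ we have $R=0$. Lemma \ref{lem:expansion} applies, so the upper bound on $\risk_n^R$ and the proof of Theorem \ref{thm:clt} are unchanged.

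For the upper bound on $\risk_n^{AB}$, note that $g(a)=\int bq(b\mid a)\,db$ now lies within $Ca^k$ of a polynomial of degree at most $k-1$, and that $Var(R\mid A)\le C/A$. Use the estimator of Appendix \ref{app:minimax} with the same $h$ and with $k$ blocks. The block counts and the count in $(0,h)$ are of order $nh^{\alpha-1}$. The error of $\widehat g$ is of order at most $h^k+(nh^\alpha)^{-1/2}=2h^k$. The three error terms are again of order at most $n^{-1/2}$, $(h^{\alpha-2}/n)^{1/2}$ and $h^{\alpha+k-1}$.

For the lower bounds, a function $\pi\ge0$ defines a model of this form whenever $\iint\pi/a=1$. The density of $A$ is then $a^{-1}\int\pi\,db$. Let $\pi_0=(\alpha-1)a^{\alpha-1}q_0(b-1)$. The perturbation used for Theorem \ref{thm:minimax} (i) leaves the law of $(A,D)$ unchanged and gives $\risk_n^{AB}\ge c\rho_n(k)$.

For the ratios, let $\nu$ be a smooth probability density supported in $[-1,1]$, and put
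$$
N(a,b)=a^{-1}\zeta'(a)\nu(b)+a^{-2}\zeta(a)b\nu'(b).
$$
Then $aN(a,ax)=\partial_a\{\zeta(a)\nu(ax)\}$, so $N$ is invisible. Also $\iint N/a=\int a^{-3}\zeta(a)\,da>0$. Let $h=n^{-1/(\alpha+2r)}$ and
$$
\pi_1=\pi_0\{1+ch^r\zeta(a/h)\}-tN,
$$
where $t\asymp h^{\alpha+r-1}$ is chosen so that $\iint\pi_1/a=1$. For $a\le1/2$, the density $q$ is unchanged and $\ell$ changes by at most $Ca^r$. For $a\ge1/2$, the change is smooth and tends to zero with its derivatives. So Assumption \ref{a:ipw} holds for large $n$.

Since $\theta_0=\E[R]$ and $N$ is invisible, the parameter increases by $ch^r\iint(b/a)\pi_0\zeta(a/h)\asymp\rho_n(r)$. As in Lemma \ref{lem:twopoint}, the continuous part of the law of $R$ contributes $O(h^{\alpha+2r})$ to the chi-square divergence. The atom at zero has mass $1/\alpha$ and changes by $O(h^{\alpha+r})$. The divergence is thus $O(1/n)$, and $\risk_n^R\ge c\rho_n(r)$.
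\end{proof}

\section{Auxiliary Lemmas}

\subsection{Eliminating the Rival Denominator}
\begin{lemma}\label{lem:mirror}
Consider two structures with the same law of $R$. Let $\xi$ be a copy of $\tilde\eps$ that is independent of both, and define $\Psi$ by \eqref{eq:Psi} with $U_1=\eps^+\xi^-$ and $U_2=\eps^-\xi^+$. Then $\E[U_1]=\E[U_2]$ and $\Psi$ is integrable. If $\tilde\theta_0\ne\theta_0$, then $\int_0^\infty\Psi\,dx\ne0$. If $\E[A^{-\delta}]<\infty$ for some $\delta\in(0,1)$, then $\int_0^\infty x^\eta|\Psi|\,dx$ and $\E[U_1^{1+\eta}+U_2^{1+\eta}]$ are finite for some $\eta>0$.
\end{lemma}
\begin{proof}
The means agree because $\E[\eps^+]=\E[\eps^-]$ and $\E[\xi^+]=\E[\xi^-]$. For $x>0$, let $D_\pm(x)=P(\pm V\ge x)-P(\pm\tilde V\ge x)$, and set $D_\pm(\infty)=0$. For any $\eta\ge0$,
\begin{equation}\label{eq:weighted}
\int_0^\infty x^\eta\,|P(\pm V\ge x)-P(\pm R\ge x)|\,dx\le\E\left[|\beta|(|R|+|\beta|)^\eta\right],
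\end{equation}
and likewise for the rival. The two ratios have the same law, so the case $\eta=0$ shows that $D_\pm$ are integrable. By Fubini's theorem,
$$
\int_0^\infty(D_+-D_-)\,dx=\E[V-R]-\E[\tilde V-\tilde R]=\tilde\theta_0-\theta_0 .
$$
Next,
\begin{align*}
\E[D_+(x/\xi^-)]&=\E[F(U_1/x)]-\E[\tilde F(\tilde\eps^+\xi^-/x)],\\
\E[D_-(x/\xi^+)]&=\E[F(U_2/x)]-\E[\tilde F(\tilde\eps^-\xi^+/x)].
\end{align*}
The two terms involving $\tilde F$ are equal, because $\tilde\eps$ and $\xi$ are i.i.d. Hence
\begin{equation}\label{eq:mirror}
\Psi(x)=\E[D_+(x/\xi^-)]-\E[D_-(x/\xi^+)].
\end{equation}
It follows that $\Psi$ is integrable and that $\int_0^\infty\Psi\,dx=\E[\xi^+](\tilde\theta_0-\theta_0)$. If $\E[\xi^+]=0$, then $\tilde R=\tilde\beta$ is integrable, and both parameters equal $\E[R]$. So the integral is non-zero whenever the parameters differ.

Finally, $\E[A^{-\delta}]<\infty$ implies $\E[|R|^\delta]<\infty$. By H\"older's inequality, the right side of \eqref{eq:weighted} is finite for both structures when $\eta$ is small. Decrease $\eta$ so that $\eps$ and $\xi$ have moments of order $1+\eta$. The last claim then follows from \eqref{eq:mirror} and the independence of $\eps$ and $\xi$.
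\end{proof}

\subsection{Constructing a Rival}
\begin{lemma}\label{lem:coupling}
Take a structure. Let $\tilde A\in(0,1]$ and $\tilde\eps$ be independent, where $\tilde\eps$ has mean zero and a finite moment of order above one. Put $\tilde V=\tilde\eps/\tilde A$ and $d(x)=P(V\ge x)-P(\tilde V\ge x)$. Suppose that $\int_{\mathbb R}|x|^\eta|d(x)|\,dx<\infty$ for some $\eta>0$. Then these variables can be defined on one probability space so that $(\tilde A,\tilde AR)$ is a structure with error $\tilde\eps$ and parameter $\theta_0+\int_{\mathbb R}d(x)\,dx$.
\end{lemma}
\begin{proof}
Couple $V$ and $\tilde V$ through their quantile functions. Then draw $(A,\eps,\beta)$ given $V$, and $(\tilde A,\tilde\eps)$ given $\tilde V$. For almost every $x$, the probability that $x$ lies between $V$ and $\tilde V$ is $|d(x)|$. Since $|u-v|^{1+\eta}\le2^\eta(1+\eta)\left|\int_u^v|x|^\eta dx\right|$, we have $\E[|V-\tilde V|^{1+\eta}]<\infty$. Also $\E[V-\tilde V]=\int d(x)\,dx$. The claim follows from $\tilde AR=\tilde\eps+\tilde A(\beta+V-\tilde V)$.
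\end{proof}

\subsection{Higher-Order Expansions}
\begin{lemma}\label{lem:expansion}
Suppose that Assumption \ref{a:smooth} or Assumption \ref{a:ipw} holds, with $\alpha+r>1$. There are constants $d_j$ and $g_j$ such that, for $T\ge1$,
$$
\Big|\mu(T)-\theta_0-\sum_{j<r}d_jT^{1-\alpha-j}\Big|\le CT^{1-\alpha-r},
\qquad
\Big|G(T)-\sum_{j<r}g_jT^{-\alpha-j}\Big|\le CT^{-\alpha-r}.
$$
Moreover $|g_j|\le C$, and $g_0>0$ if $r>0$. The constant $C$ is uniform over the class and locally uniform in $\alpha$.
\end{lemma}
\begin{proof}
Let $\Omega(b)=(1+|b|)^{-k-5}$. Multiplying the expansions of $\ell$ and $q$ gives, for all $a>0$,
$$
\ell(a)q(b\mid a)\one\{a\le1\}=\sum_{j<r}a^jp_j(b)+e(a,b),
\qquad|p_j|\le C\Omega,\quad|e(a,b)|\le Ca^r\Omega(b).
$$
If $r>0$, then $p_0=\ell_0q(\cdot\mid0)$ with $\ell_0\ge1/L$. Multiply by $a^{\alpha-1}$ and integrate over $\{a<|b|/T\}$. This gives the expansion of $G$, with $g_j=(\alpha+j)^{-1}\int|b|^{\alpha+j}p_j\,db$.

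For the Winsorized mean, we have
$$
\mu(T)-\theta_0=\lim_{h\downarrow0}\int_h^\infty a^{\alpha-1}\int\Big\{\sum_{j<r}a^jp_j(b)+e(a,b)\Big\}\Big\{[b/a]_T-\frac ba\Big\}\,db\,da .
$$
For $\gamma>1$,
$$
\int_0^\infty a^{\gamma-1}\Big\{[b/a]_T-\frac ba\Big\}da=-\frac{\sgn(b)|b|^\gamma}{\gamma(\gamma-1)}\,T^{1-\gamma},
$$
and the integrand does not change sign. With $\gamma=\alpha+r$, this bounds the contribution of $e$ by $CT^{1-\alpha-r}$. With $\gamma=\alpha+j$, it shows that $p_j$ contributes a constant multiple of $T^{1-\alpha-j}$ whenever $\alpha+j>1$.

The only remaining case is $j=0$ with $\alpha\le1$, which occurs only under Assumption \ref{a:smooth}. There $\int bp_0\,db=0$, so we may replace the subtracted term $b/a$ by $b\min\{1/a,T\}$ in the inner integral. Now
$$
\int_0^\infty a^{\alpha-1}\big\{[b/a]_T-b\min\{1/a,T\}\big\}da=T^{1-\alpha}\,\frac b\alpha\int_1^{1/|b|}x^{-\alpha}dx,
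$$
again with an integrand of constant sign. The right side is integrable against $p_0$, so this term is a constant multiple of $T^{1-\alpha}$.
\end{proof}

\subsection{Two-Point Bound}
\begin{lemma}\label{lem:twopoint}
Call a function $N$ \emph{invisible} if $\int_0^1aN(a,ax)\,da=0$ for every $x$. Let $\pi_0$ and $\pi_1=\pi_0+N+e$ be densities of $(A,B)$ in the class, where $N$ is invisible and $\iint e^2/\pi_0\le C/n$. Then $\risk_n^R\ge c|\theta_0(\pi_1)-\theta_0(\pi_0)|$, where $c$ depends only on $C$. If $N=0$, the same bound holds for $\risk_n^{AB}$. If $e=0$, the two laws of $R$ coincide.
\end{lemma}
\begin{proof}
Under $\pi$, the density of $R$ is $x\mapsto\int_0^1a\pi(a,ax)\,da$, to which $N$ contributes nothing. By the Cauchy--Schwarz inequality, the chi-square divergence between the two laws of $R$ is at most $\iint e^2/\pi_0\le C/n$. If $N=0$, the same holds for the laws of $(A,B)$. The divergence between the $n$-fold products is then at most $e^C$. By \citet[Theorem 2.2]{Tsybakov}, every test between the two products has maximal error probability at least $\frac14\exp(-e^C)$. Every estimator therefore misses by half the separation with at least this probability under one of the two laws.
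\end{proof}

\end{document}
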